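# Sharp Embedding Dimension of the Backstepping Output Feedback Operator for Reaction Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract—** A DeepONet-LSTM controller compresses the reaction coefficient of a one-dimensional reaction diffusion PDE into a vector. A recurrent network then turns this vector and the boundary measurement into the control. This paper determines how long the vector must be. Let the coefficient range over a ball of $C^m[0,1]$, let the observer start from zero, and let the encoder be continuous. To reproduce the backstepping output feedback operator within $\varepsilon$ on a fixed horizon, uniformly over measurements bounded by one,

$$\Big(\frac{2}{\pi^2(m+4)}+o(1)\Big)\ln^2\frac1\varepsilon$$

numbers are necessary and sufficient as $\varepsilon\to0$. Reproducing either of the two gains from which the operator is built takes order $\varepsilon^{-1/(m+1)}$ numbers. The optimal asymptotic length is attained by a fixed bank of first order filters whose readout is linear in the vector, and this controller is exponentially stabilizing. We also show that the operator depends on the coefficient only through its Dirichlet spectrum.

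**Index Terms—** Reaction diffusion PDE, backstepping, neural operator, output feedback, latent dimension, nonlinear width.

## I. Introduction

Backstepping builds an output feedback controller for a reaction diffusion PDE from two functions, a control gain and an observer gain [2], [3]. Both depend on the reaction coefficient $\lambda$. Zhang, Qi and Jiang [1] bypass the gains and learn the causal operator that takes $\lambda$ and the measurement history to the control. In their architecture, everything the recurrent module knows about $\lambda$ passes through an embedding $\boldsymbol z_\lambda\in\mathbb R^{d_\lambda}$, whose dimension is left as a design parameter. We ask how large $d_\lambda$ must be, and whether the whole controller needs fewer numbers than one of its gains.

Neural approximation of backstepping gains began with [4] and was developed for the present plant in [5]. Recent extensions treat prescribed-time control [6] and Fredholm designs [7]. The guarantees in [1] and in this line of work rest on universal approximation, which does not identify the smallest embedding.

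A second line of work measures the cost of operator learning. Encoding and reconstruction errors of DeepONets are estimated in [8], and general operator classes suffer from a curse of parametric complexity [9]. Our notion of dimension is the continuous nonlinear width of DeVore, Howard and Micchelli [10], which was applied to autoencoders for PDEs in [11]. The use of the Borsuk–Ulam theorem for lower bounds comes from [10].

The closest quantitative results concern analytic functions. Root-exponential rational approximation goes back to Newman [12]. The tapered nodes used below are classical, and our treatment follows the potential-theoretic account in [13]. Opmeer [14] proved fast decay of the Hankel singular values of analytic control systems. Smallness of the range of a forward map also underlies instability results for inverse problems [15], [16]. These works suggest that a parabolic controller is compressible, but they do not give the width of the family considered here. That requires its exact high frequency regularity, and a proof that this nonlinear family is asymptotically as wide as the analytic class containing it.

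The contributions are as follows. Throughout, the observer starts from zero and $\lambda$ ranges over a ball of $C^m[0,1]$.

- The least dimension of a continuous embedding is determined with its leading constant (Theorem 1). For the class in [1], where $m=0$, it is asymptotic to $\ln^2(1/\varepsilon)/(2\pi^2)$. The lower bound allows arbitrary decoders.
- Uniform approximation of either gain requires dimension of order $\varepsilon^{-1/(m+1)}$. A linear encoder for the operator also requires a power of $1/\varepsilon$ (Proposition 3).
- An asymptotically optimal embedding yields a finite-dimensional controller that stabilizes the plant at any prescribed rate below $\pi^2$, with no residual error (Theorem 2).
- The operator is expressed through the Dirichlet spectrum alone (Proposition 1).

Section II states the problem and Section III analyzes the operator. Section IV constructs the encoder and decoder, and Section V proves their optimality. Section VI treats the closed loop and Section VII concludes.

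### Notation

Fix an integer $m\ge0$ and numbers $B,T>0$. Put

$$a=2+\tfrac m2,\qquad \nu_n=n^2\pi^2,\qquad \Omega=\{0\le y\le x\le1\},\qquad \langle v,w\rangle=\int_0^1vw .$$

Signals and their Laplace transforms share a symbol, so products of transforms are causal convolutions. The impulse response of $F$ is $\check F$, and

$$\|F\|_\omega=\int_0^\infty e^{\omega t}|\check F(t)|\,dt,$$

with any point mass at $t=0$ included. This norm is submultiplicative. Positive constants $c,C$ may depend on fixed parameters, but not on $\varepsilon$, on the large parameter $L$, or on the individual coefficient.

For $\pi/2<y<\pi$, let $\Gamma_y=\{\cosh(x+iy):x\in\mathbb R\}$, oriented upward, and let $\Sigma_y$ be the closed region to its right. This hyperbola crosses the real axis in $(-1,0)$. On it, $|s|$, $|\operatorname{Re}s|$ and $|ds/dx|$ are comparable to $e^{|x|}$. If $F$ is holomorphic on $\Sigma_y$ with $|F|\le A/(1+|s|)$, Laplace inversion along $\Gamma_y$ gives

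$$\sup_{t>0}|\check F(t)|\le CA,\qquad \|F\|_0\le C\int_{\Gamma_y}|F(s)|\frac{|ds|}{|s|}.\tag{1}$$

For the first bound at small $t$, the contour takes a detour along $|s|=1/t$.

## II. Backstepping Output Feedback and the Embedding Problem

The plant and its measurement are

$$u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\quad u(1,t)=U(t),\qquad p(t)=u_x(0,t).\tag{2}$$

The control kernel solves, on $\Omega$,

$$k_{xx}-k_{yy}=\lambda(y)k,\qquad k(x,0)=0,\qquad k(x,x)=-\tfrac12\int_0^x\lambda .$$

The transformation $v\mapsto v-\int_0^xk(x,y)v(y)dy$ has inverse $w\mapsto w+\int_0^xl(x,y)w(y)dy$. Here $l$ solves the same problem with $-\lambda(x)l$ on the right side of the PDE [2].

The control gain is $\kappa=k(1,\cdot)$. Reflecting the observer kernel equations of [1], [3] shows that the observer gain is

$$g_1[\lambda](x)=-\kappa[\lambda(1-\cdot)](1-x).\tag{3}$$

The controller is

$$\begin{aligned}&\hat u_t=\hat u_{xx}+\lambda\hat u+g_1e,\qquad e=p-\hat u_x(0,t),\\&\hat u(0,t)=0,\qquad \hat u(1,t)=U=\langle\kappa,\hat u\rangle,\qquad \hat u(\cdot,0)=0.\end{aligned}\tag{4}$$

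It defines the output feedback operator $U=\mathcal T[\lambda,p]$ of [1].

Let $\mathcal K$ be the set of real $\lambda\in C^m[0,1]$ with $\|\lambda\|_{C^m}\le B$, endowed with the uniform metric. The **embedding dimension** $d(\varepsilon)$ is the least $d$ for which there are a continuous encoder $\mathcal E:\mathcal K\to\mathbb R^d$ and an arbitrary decoder $\mathcal D$ such that

$$\|\mathcal T[\lambda,p]-\mathcal D(\mathcal E(\lambda),p)\|_{C([0,T])}\le\varepsilon\quad\text{whenever }\lambda\in\mathcal K,\ \|p\|_{C([0,T])}\le1.\tag{5}$$

Any DeepONet-LSTM with continuous activations that achieves this accuracy has $d_\lambda\ge d(\varepsilon)$, whatever its other dimensions.

## III. Structure of the Output Feedback Operator

The backstepping transformation takes (4) to

$$\hat w_t=\hat w_{xx}+fe,\quad \hat w(0,t)=\hat w(1,t)=0,\quad e=p-\hat w_x(0,t),\quad U=\langle\ell,\hat w\rangle,\tag{6}$$

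where $\ell=l(1,\cdot)$ and $f(x)=g_1(x)-\int_0^xk(x,y)g_1(y)dy$. For merely continuous $\lambda$, the transformation identities follow by smooth approximation and Lemma 1 below.

With $\rho=\sqrt s$, equation (6) gives $p=Xe$ and $U=Ye$, where

$$X=1+\int_0^1f(y)\frac{\sinh\rho(1-y)}{\sinh\rho}dy,\tag{7}$$

$$Y=\int_0^1\!\!\int_0^1\ell(x)f(y)\frac{\cosh\rho(1-|x-y|)-\cosh\rho(1-x-y)}{2\rho\sinh\rho}dx\,dy.\tag{8}$$

Both functions are holomorphic away from the points $-\nu_n$. The operator $\mathcal T[\lambda,\cdot]$ has transfer function $G_\lambda=Y/X$. The norm of a convolution operator on $C([0,T])$ is the $L^1(0,T)$ norm of its kernel. Hence (5) implies

$$\mathcal E(\lambda)=\mathcal E(\lambda')\ \Longrightarrow\ \|\check G_\lambda-\check G_{\lambda'}\|_{L^1(0,T)}\le2\varepsilon.\tag{9}$$

### A. Dependence on the spectrum

Let $\mu_1>\mu_2>\cdots$ be the Dirichlet eigenvalues of $\partial_x^2+\lambda$, so that $|\mu_n+\nu_n|\le B$. Let $\phi,\psi$ solve $v''+\lambda v=sv$ with

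$$\phi(0)=0,\quad\phi'(0)=1,\qquad\psi(1)=0,\quad\psi'(1)=-1.$$

Put $D=\phi(1)=\psi(0)$ and $D_0=\sinh\rho/\rho$. The product formula $D=\prod_n(s-\mu_n)/\nu_n$ is classical [17, Ch. 2]. The backstepping transformation takes $\phi$ to $\sinh(\rho x)/\rho$, so

$$E:=\frac D{D_0}=\prod_{n\ge1}\frac{s-\mu_n}{s+\nu_n}=1+\int_0^1\ell(y)\frac{\sinh\rho y}{\sinh\rho}dy.\tag{10}$$

**Proposition 1 (Spectral formula).** For $\lambda\in\mathcal K$,

$$DX-Y=D_0,\qquad Y=-E\sum_{n\ge1}\frac{D_0(\mu_n)^2}{D'(\mu_n)(s-\mu_n)}.\tag{11}$$

Consequently, coefficients with the same Dirichlet spectrum have the same output feedback operator.

*Proof.* Evaluating the transform of $\phi$ at $x=1$ gives $\langle\kappa,\phi\rangle=D-D_0$. By (3), $\langle g_1,\psi\rangle=D_0-D$.

Let $\mathcal R$ be the Dirichlet resolvent of $\partial_x^2+\lambda$. Its kernel is $\phi(\min(x,y))\psi(\max(x,y))/D$. Equation (4) reads $\hat u=U\phi/D+e\,\mathcal Rg_1$. Differentiating at $x=0$ gives $Dp=U+D_0e$, which is the first identity. Pairing with $\kappa$ gives $Y=E\langle\kappa,\mathcal Rg_1\rangle$.

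The $n$th spectral projection has kernel $\phi(x,\mu_n)\psi(y,\mu_n)/D'(\mu_n)$. Expanding $\mathcal R$ in these projections proves the second identity. ∎

**Remark 1.** The first identity is the analogue of the polynomial equation of pole placement. Proposition 1 shows, for example, that $\lambda(x)$ and $\lambda(1-x)$ give the same operator. The spectrum still has infinitely many free parameters, so compression requires a further argument.

### B. High frequency expansion

**Lemma 1 (Regularity of the kernels).** The maps $\lambda\mapsto\kappa,\ell,g_1,f$ from complex $C^m[0,1]$ to $C^{m+1}[0,1]$ are holomorphic and bounded on bounded sets. They vanish at zero, and their linear parts are

$$\kappa^{(1)}(y)=\ell^{(1)}(y)=-\frac12\int_{(1-y)/2}^{(1+y)/2}\lambda,\qquad g_1^{(1)}(y)=f^{(1)}(y)=-\kappa^{(1)}(1-y).\tag{12}$$

*Proof.* As in [2], the function $K(x+y,x-y)=k(x,y)$ satisfies

$$K(\xi,\zeta)=-\frac14\int_\zeta^\xi\lambda\Big(\frac v2\Big)dv+\frac14\int_\zeta^\xi\!\int_0^\zeta\lambda\Big(\frac{v-v'}2\Big)K(v,v')\,dv'dv.$$

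The $n$th term of the successive approximation series is homogeneous of degree $n$ in $\lambda$ and bounded by $(C\|\lambda\|_\infty)^n/n!$. This gives holomorphy and boundedness in $C(\Omega)$.

The first derivatives of $K$ are sums of values of $\lambda$ and single integrals of $\lambda K$. Induction therefore gives the same properties in $C^{m+1}(\Omega)$. The argument for $l$ is identical, and the remaining claims follow from (3) and the definition of $f$. ∎

We say that $F$ has an **expansion of order $b$** if, as $s\to\infty$ in every sector $|\arg s|\le\pi-\eta$ with $\eta>0$,

$$F(s)=\sum_{0\le i<2b}F_i\,s^{-i/2}+O(|s|^{-b}).$$

The powers of $s$ may be replaced by powers of any fixed translate of $s$.

**Lemma 2 (Expansion of the operator).** The functions $X$ and $E$ have expansions of order $a-1$ with constant term one. The functions $Y$ and $G_\lambda$ are $O(1/s)$ and have expansions of order $a$. The bounds are uniform on bounded sets of complex $C^m[0,1]$, and the coefficients are holomorphic in $\lambda$. The Taylor series of $G_\lambda$ at $\lambda=0$ starts with

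$$G^{(2)}_\lambda(s)=\sum_{n\ge1}\frac{(-1)^n\delta_n^2}{2\nu_n(s+\nu_n)},\qquad \delta_n=\int_0^1\lambda(x)(1-\cos2\pi nx)\,dx.\tag{13}$$

*Proof.* In each sector $\operatorname{Re}\rho\ge c|\rho|$. For $v\in C^j[0,1]$, integration by parts gives

$$\int_0^1e^{-\rho\xi}v(\xi)d\xi=\sum_{i<j}v^{(i)}(0)\rho^{-i-1}+O(\|v\|_{C^j}|\rho|^{-j-1}).\tag{14}$$

The hyperbolic quotients in (7) and (10) equal $e^{-\rho y}$ and $e^{-\rho(1-y)}$ up to exponentially small errors. Taking $j=m+1$ proves the claims for $X$ and $E$.

Write $\tilde v=v(1-\cdot)$, and let $*$ denote Volterra convolution. A change of variables in (8) gives

$$Y=\int_0^1Z(\xi)\frac{\cosh\rho(1-\xi)}{2\rho\sinh\rho}d\xi,\qquad Z(\xi)=(\ell*\tilde f+\tilde\ell*f)(1-\xi)-(\ell*f+\tilde\ell*\tilde f)(\xi).$$

The convolution of two $C^{m+1}$ functions is $C^{m+2}$, because

$$(v*w)''=v(0)w'+w(0)v'+v'*w'.$$

Thus (14) applies to $Z$ with $j=m+2$. It gives $Y=O(1/s)$ and an expansion with remainder $O(|\rho|^{-m-4})=O(|s|^{-a})$. Since $Y=O(1/s)$, multiplication by a function with an expansion of order $a-1$ preserves the order $a$. This applies to $1/X$ and proves the claim for $G_\lambda$. Uniformity and holomorphy follow from Lemma 1.

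Finally, (12) gives

$$\langle\ell^{(1)},\sin n\pi x\rangle=\frac{(-1)^n\delta_n}{2n\pi},\qquad\langle f^{(1)},\sin n\pi x\rangle=\frac{\delta_n}{2n\pi}.$$

The sine expansion of the Green function in (8) now yields (13). ∎

## IV. Encoder and Recurrent Decoder Architecture

### A. Approximation by a fixed filter bank

Let $\tau\ge0$ be an even, compactly supported Lipschitz function. Call nodes $0<x_1<\dots<x_N$ **adapted to $\tau$** if

$$\Big|\#\{j:x_j\le x\}-\frac2{\pi^2}\int_0^x\tau\Big|\le2\qquad(x\ge0).$$

The **standard nodes** are the first points at which $\frac2{\pi^2}\int_0^x\tau$ reaches $1,2,\dots$. For adapted nodes, put

$$s_j=\cosh x_j,\qquad R(s)=\prod_{j=1}^N\frac{s-s_j}{s+s_j}.$$

**Lemma 3 (Size of the rational factor).** For fixed $0<y<\pi$,

$$\ln|R(\cosh(x+iy))|=\Big(\frac{2y}\pi-1\Big)\tau(x)+O(1).\tag{15}$$

If the points $\pm x_j$ are at least $1/L$ apart, where $L\ge2$, then

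$$\prod_{i\ne j}\Big|\frac{s_i-s_j}{s_i+s_j}\Big|\ge L^{-C}e^{-\tau(x_j)}.\tag{16}$$

The constants depend only on $y$ and the Lipschitz constant of $\tau$.

*Proof.* The left side of (15) is $\sum_{j,\pm}h_y(x\pm x_j)$, where

$$h_y(x)=\ln\Big|\tanh\frac{x+iy}2\Big|=\frac12\ln\frac{\cosh x-\cos y}{\cosh x+\cos y}.$$

We have $h_{\pi/2}=0$ and $\int_{\mathbb R}\sin y\,(\cosh x+\cos y)^{-1}dx=2y$. Differentiation in $y$ therefore gives $\int h_y=\pi(y-\pi/2)$.

For an exponentially decaying continuous $h$ of bounded variation, integration by parts against the counting function gives

$$\Big|\sum_{j,\pm}h(x\pm x_j)-\frac2{\pi^2}\tau(x)\int h\Big|\le2\operatorname{Var}h+\operatorname{Lip}(\tau)\int|v\,h(v)|\,dv.$$

Taking $h=h_y$ proves (15). For (16), take $x=x_j$ and $h=\min\{-h_0,-h_0(1/L)\}$. This function is nonnegative, has integral at most $\pi^2/2$, and has variation $O(\ln L)$. It equals $-h_0$ at all the points $x_j\pm x_i$ with $i\ne j$. ∎

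**Lemma 4 (Approximation with fixed poles).** Fix $b\ge3/2$ and $0<\eta\le1/4$. For large $L$, take the standard nodes for $\tau=(L-b|x|)_+$, so that $N\le L^2/(\pi^2b)$. Let $F$ be holomorphic on $\Sigma_{\pi-\eta}$ with $|F|\le(1+|s|)^{-b}$. Let $F_N=\sum_jz_j/(s+s_j)$ interpolate $F$ at $s_1,\dots,s_N$. Then

$$\|F-F_N\|_0\le Ce^{-(1-2\eta)L},\qquad \sup_{t>0}|\check F-\check F_N|\le Ce^{-L/100}.$$

*Proof.* The interpolant exists because the Cauchy matrix $(1/(s_i+s_j))$ is invertible. Apply Cauchy's formula to $(F-F_N)/R$ in $\Sigma_{\pi-\eta}$. The function $F_N/R$ is holomorphic to the left of the contour and is $O(1/s)$, so it contributes nothing. We obtain Hermite's formula

$$F(s)-F_N(s)=\frac{R(s)}{2\pi i}\int_{\Gamma_{\pi-\eta}}\frac{F(z)}{R(z)(s-z)}dz.$$

For $s\in\Gamma_{\pi/2+\eta}$ we have $|s-z|\ge c(|s|+|z|)$. Using (15) on both contours,

$$|F(s)-F_N(s)|\le Ce^{4\eta L/\pi}\int_{\mathbb R}e^{-\max(L,b|x|)}\frac{e^{|x|}}{e^{|x|}+|s|}dx.\tag{17}$$

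The integral of the last fraction against $|ds|/|s|$ is at most $C(1+|x|)$. By (1),

$$\|F-F_N\|_0\le CL^2e^{-(1-4\eta/\pi)L},$$

which proves the first estimate.

On $\Gamma_{\pi/2+\eta}$, inequality (17) also gives

$$|s+1|\,|F-F_N|\le Ce^{(4\eta/\pi+1/b-1)L}\le Ce^{-L/100}.$$

The function $(s+1)(F-F_N)$ is bounded and holomorphic on $\Sigma_{\pi/2+\eta}$, so the bound holds throughout that region. The second estimate follows from (1). ∎

### B. Encoder and decoder

The function $G_\lambda$ may have unstable poles, so we approximate a stable factorization of it. The factorization $Y/X$ would lose the sharp constant, because $X$ only has order $a-1$. A common multiplier removes this loss.

Fix $n_0$ with $\nu_{n_0+1}\ge B+\pi^2$, and define

$$V=\prod_{n>n_0}\frac{s-\mu_n}{s+\nu_n},\qquad P=VY,\qquad Q=1-VX.$$

The exact controller satisfies

$$U=Pp+QU.\tag{18}$$

Our decoder is the following linear recurrent network, started from zero:

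$$\dot h_j=-\beta_jh_j+p,\qquad \dot{\tilde h}_j=-\beta_j\tilde h_j+U,\qquad U=\sum_{j=1}^J\big(\alpha_j(z)h_j+\tilde\alpha_j(z)\tilde h_j\big).\tag{19}$$

The rates $\beta_j\ge\pi^2$ do not depend on $\lambda$, and the weights are linear in the embedding $z$. Thus $U=P_zp+Q_zU$, where

$$P_z=\sum_j\frac{\alpha_j(z)}{s+\beta_j},\qquad Q_z=\sum_j\frac{\tilde\alpha_j(z)}{s+\beta_j}.$$

**Proposition 2 (Compression of the controller).** Fix $0<\omega<\pi^2$. As $\delta\to0$, there are decoders (19) with $J=O(\ln^2(1/\delta))$ and continuous encoders $\mathcal E:\mathcal K\to\mathbb R^d$ with

$$d\le(1+o(1))\frac{\ln^2(1/\delta)}{\pi^2a}$$

such that, for $\lambda\in\mathcal K$ and $z=\mathcal E(\lambda)$,

$$\|P-P_z\|_\omega+\|Q-Q_z\|_\omega\le\delta.\tag{20}$$

The impulse responses of $P,Q,P_z,Q_z$ are bounded by $Ce^{-\omega t}$, with $C$ independent of $\delta$.

*Proof.* Put $\Pi=\prod_{n\le n_0}(s+\nu_n)/(s-\mu_n)$. By (10) and (11),

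$$P=\Pi EY,\qquad Q=1-\Pi\,(1+Y/D_0).$$

Lemma 2 shows that $P$ has an expansion of order $a$. Since $\Pi$ is rational and $1/D_0$ decays faster than every power in each sector, $Q$ has an expansion of every order $b$. Both functions are $O(1/s)$. By their original definitions, they are holomorphic and locally bounded off $(-\infty,-\pi^2]$. All these bounds are uniform on $\mathcal K$.

The substitution $s=-\omega+(\pi^2-\omega)s'$ takes this cut to $(-\infty,-1]$ and $\|\cdot\|_\omega$ to $\|\cdot\|_0$. Hence (1) gives the pointwise bounds for $\check P$ and $\check Q$.

Fix $\eta\le1/4$ and an integer $b\ge2$. Subtract from $P$ and $Q$ their expansions in the powers $(s+\pi^2)^{-i/2}$, $i\ge2$, up to orders $a$ and $b$ respectively. Apply Lemma 4 to the two remainders. The power with $i=2$ is already a first order filter. Approximate each other power once, by Lemma 4 with exponent $3/2$, and count its approximant as a single basis vector.

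This produces a real linear space of pairs of filters, with $O(L^2)$ fixed poles and dimension at most

$$\frac{L^2}{\pi^2}\Big(\frac1a+\frac1b\Big)+2a+2b.$$

It approximates every pair $(P,Q)$ within $C_{\eta,b}\,e^{-(1-2\eta)L}$. Set $L=\ln(1/\delta)/(1-3\eta)$. For small $\delta$, the error is less than $\delta$, and the pointwise error of each impulse response is at most $e^{-\omega t}$. Letting $\eta\to0$ and $b\to\infty$ sufficiently slowly gives the stated dimension.

It remains to choose the approximant continuously. Lemma 1 with $m=0$ and the bound $|\mu_n[\lambda]-\mu_n[\lambda']|\le\|\lambda-\lambda'\|_\infty$ show that $P(s)$ and $Q(s)$ are continuous in $\lambda$. Dominated convergence in (1) gives continuity in $\|\cdot\|_\omega$. Each approximant therefore satisfies (20) on an open subset of $\mathcal K$. Combine the approximants by a locally finite partition of unity. Convexity preserves both estimates, and the coordinates of the resulting pair define $\mathcal E$. ∎

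**Remark 2.** For $m\ge1$, the encoder can be a feedforward network acting on finitely many samples of $\lambda$, as in [1]. Indeed, $\mathcal K$ then has compact closure in $C[0,1]$, and $(P,Q)$ is uniformly continuous on it. A finite partition of unity in the samples on a fine grid therefore suffices. The resulting continuous map can be uniformly approximated by a network [18]. Since $(P_z,Q_z)$ is linear in $z$, these two steps can be made to increase $\delta$ by at most a factor of three. For $m=0$ we do not claim that finitely many samples suffice.

## V. Sharp Embedding Dimension

### A. The output feedback operator

**Theorem 1 (Embedding dimension).** For every integer $m\ge0$ and all $B,T>0$,

$$\lim_{\varepsilon\to0}\frac{d(\varepsilon)}{\ln^2(1/\varepsilon)}=\frac1{\pi^2a}=\frac2{\pi^2(m+4)}.$$

*Proof.* For the upper bound, let $U$ solve (18), and let $U_z$ be the output of (19) for the same $p$. Then

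$$U_z-U=Q(U_z-U)+(P_z-P)p+(Q_z-Q)U_z.$$

The kernels $\check P,\check Q$ are uniformly bounded. In the norm of $C([0,T])$, Gronwall's inequality gives

$$\|U\|\le C,\qquad\|U_z-U\|\le C\delta(1+\|U_z\|).$$

Thus Proposition 2 with $\delta=c\varepsilon$ achieves (5).

For the lower bound, fix $0<\eta<1/(2a)$ and define $L$ by $\varepsilon=e^{-(1+4\eta)L}$. Constants may now depend on $\eta$, and $L$ is large. We construct a cube of coefficients whose antipodal points cannot be confused. The cubic terms of $G_\lambda$ on this cube can be much larger than $\varepsilon$. We separate them from the quadratic term on a contour close to the negative axis.

*Step 1: the cube.* Put

$$\tau(x)=\Big(\min\Big\{\frac{|x|-\eta L}{\eta},\,L-a|x|\Big\}\Big)_+,\qquad \Theta(x)=a|x|+\tau(x).$$

The function $\Theta$ is nondecreasing in $|x|$ and has Lipschitz constant $a+1/\eta$. It equals $a|x|$ for $|x|\ge L/a$.

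The standard nodes lie in $[\eta L,L/a]$ and are at least $\pi^2/(2L)$ apart. Move each by $O(e^{-\eta L/2})$ so that $s_j=\nu_{n_j}$ for an integer $n_j$. The new nodes are adapted to $\tau$ and at least $1/L$ apart. They satisfy $\Theta(x_j)\le L+1$, and

$$\frac{(1-2a\eta)^2L^2}{\pi^2a}-1\le N\le L^2.\tag{21}$$

For $r=e^{-\eta L}$ and $\theta\in[-1,1]^N$, define

$$\lambda_\theta(x)=r+2r\sum_{j=1}^N\Big(1-\sqrt{1+\theta_js_j^{-m/2}}\Big)\cos2\pi n_jx.$$

Then $\|\lambda_\theta\|_{C^m}\le CrL^2$, so $\lambda_\theta\in\mathcal K$. In (13), we have $\delta_{n_j}^2=r^2(1+\theta_js_j^{-m/2})$, and $\delta_n=r$ for all other $n$. Hence

$$G^{(2)}_{\lambda_\theta}-G^{(2)}_{\lambda_{-\theta}}=r^2\sum_j\frac{(-1)^{n_j}\theta_js_j^{1-a}}{s+s_j}.\tag{22}$$

*Step 2: two coefficients with the same embedding.* For complex $\lambda$ in a small fixed ball of $C^m$, equation (7) gives $|X-1|\le1/2$ on $\Sigma_{\pi-\eta}$. On this region, Lemma 2 gives

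$$G_\lambda=\sum_{i=2}^{m+3}A_i(\lambda)(s+1)^{-i/2}+H_\lambda(s),\qquad|H_\lambda(s)|\le C(1+|s|)^{-a},$$

with $A_i$ and $H_\lambda(s)$ holomorphic in $\lambda$. By Cauchy's estimates, each homogeneous Taylor term of $H_\lambda$ is $O(|s|^{-a})$. It is therefore the corresponding term of $G_\lambda$ with its expansion removed. In particular, the terms of degrees zero and one vanish, and

$$|H_\lambda-H^{(2)}_\lambda|\le C\|\lambda\|_{C^m}^3(1+|s|)^{-a}.\tag{23}$$

Suppose that (5) holds with $d+m+2<N$. The Borsuk–Ulam theorem gives $\theta$ with $\|\theta\|_\infty=1$ such that $\mathcal E$ and all the $A_i$ agree at $\lambda_\theta$ and $\lambda_{-\theta}$. Put

$$F=G_{\lambda_\theta}-G_{\lambda_{-\theta}}=H_{\lambda_\theta}-H_{\lambda_{-\theta}},\qquad q=\lceil a\rceil-1.$$

Removing the powers $(s+1)^{-1},\dots,(s+1)^{-q}$ from (22) leaves

$$F_2(s)=r^2\sum_i\frac{(-1)^{n_i}\theta_is_i^{1-a}}{s+s_i}\Big(\frac{1-s_i}{s+1}\Big)^q.$$

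By (23),

$$|F-F_2|\le Cr^3L^6(1+|s|)^{-a}\quad\text{on }\Sigma_{\pi-\eta}.\tag{24}$$

*Step 3: a contour integral is large.* Choose $j$ with $|\theta_j|=1$, and let $n_*=\lceil a+1/\eta\rceil$. Define

$$\Psi(s)=\Big(\frac{s+1}{s-s_j}\Big)^{n_*}\frac1{(s+s_j)R(s)},\qquad I=\frac1{2\pi i}\int_{\Gamma_{\pi-\eta}}F\Psi\,ds.$$

The only poles of $\Psi$ are the positive numbers $s_i$. Its zeros cancel every pole of $F_2$ except $-s_j$. Closing the contour to the left and using (16), the contribution of $F_2$ to $I$ has modulus

$$r^2s_j^{1-a}\Big(\frac{s_j-1}{2s_j}\Big)^{n_*}\frac1{2s_j}\prod_{i\ne j}\Big|\frac{s_i-s_j}{s_i+s_j}\Big|\ \ge\ r^2L^{-C}e^{-\Theta(x_j)}.\tag{25}$$

On the contour,

$$|s+s_j|\ge c|s|,\qquad\Big|\frac{s+1}{s-s_j}\Big|\le Ce^{-(x_j-|x|)_+}.$$

By (15) and (24), the contribution of $F-F_2$ is at most

$$Cr^3L^6e^{2\eta L/\pi}\int_{\mathbb R}e^{-\Theta(x)-n_*(x_j-|x|)_+}dx\le Cr^3L^7e^{2\eta L/\pi}e^{-\Theta(x_j)}.\tag{26}$$

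Indeed, the monotonicity and Lipschitz bound of $\Theta$ make the integrand at most $e^{-\Theta(x_j)}$, and the region $|x|\ge L/a$ contributes $O(e^{-L})$.

Since $r=e^{-\eta L}$ and $2/\pi<1$, the bound (26) is negligible compared with (25). Therefore

$$|I|\ge e^{-(1+3\eta)L}.\tag{27}$$

*Step 4: the same integral is small.* Move the contour to the line $\operatorname{Re}s=L^2$. No pole is crossed, because $s_i\ge ce^{\eta L}$. On this line,

$$|1/R|\le\prod_i\frac{s_i+L^2}{s_i-L^2}\le2,\qquad|s+1|\le|s-s_j|,$$

so $|\Psi|\le2/|s|$. By (1), $\check F$ is uniformly bounded. Splitting its Laplace integral at $T$ and using (9) gives

$$|F(s)|\le2\varepsilon+Ce^{-TL^2}\le3\varepsilon.$$

We also have $|F|\le C|s|^{-2}$. Consequently,

$$|I|\le C\int_{\operatorname{Re}s=L^2}\min\{\varepsilon,|s|^{-2}\}\frac{|ds|}{|s|}\le CLe^{-(1+4\eta)L},$$

which contradicts (27).

Thus $d(\varepsilon)\ge N-m-2$. By (21),

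$$\liminf_{\varepsilon\to0}\frac{d(\varepsilon)}{\ln^2(1/\varepsilon)}\ge\frac{(1-2a\eta)^2}{(1+4\eta)^2\pi^2a}.$$

Letting $\eta\to0$ completes the proof. ∎

### B. Comparison with gain approximation and linear encoders

**Proposition 3 (Two polynomial bounds).** As $\varepsilon\to0$:

1. The least dimension of a continuous embedding from which $\kappa$ can be recovered within $\varepsilon$ in $C[0,1]$, for all $\lambda\in\mathcal K$, is of exact order $\varepsilon^{-1/(m+1)}$. The same holds for $g_1$.
2. If the encoder in (5) is linear, then $d\ge c\,\varepsilon^{-1/(2m+15)}$.

*Proof.* 1) Lemma 1 and piecewise polynomial interpolation of $\kappa$ give the upper bound.

For the lower bound, take $N=d+1$ and a nonzero $\chi\in C_c^\infty(0,1)$, extended by zero. Some finite difference of $\chi$ of order $m+1$, with nodes in $[0,1]$, is nonzero. For a small fixed $r$ and $\theta\in[-1,1]^N$, put

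$$v_\theta(y)=rN^{-m-1}\sum_{i=0}^{N-1}\theta_i\chi(Ny-i),\qquad\lambda_\theta(x)=-4v_\theta'(2x-1).$$

Then $\|\lambda_\theta\|_{C^m}\le Cr$, and Lemma 1 gives $\|\kappa[\lambda_\theta]-v_\theta\|_{C^{m+1}}\le Cr^2$.

The Borsuk–Ulam theorem gives $\theta$ with $\|\theta\|_\infty=1$ such that $\lambda_\theta$ and $\lambda_{-\theta}$ have the same embedding. Apply the rescaled finite difference to $\kappa[\lambda_\theta]-\kappa[\lambda_{-\theta}]$ in a cell where $|\theta_i|=1$. This yields

$$2^{m+2}\varepsilon\ge(cr-Cr^2)N^{-m-1},$$

which proves the claim for $\kappa$. Equation (3) transfers it to $g_1$.

2) We may assume $d\ge1$. The encoder annihilates some nonzero

$$v=\sum_{n=1}^{d+1}b_n\cos4\pi nx.$$

Scale $v$ so that $\sum|b_n|=r=c_0d^{-m-5}$. For small $c_0$ it belongs to $\mathcal K$.

Only even indices occur in (13), so all terms of $\check G_v^{(2)}$ are nonnegative. Its $L^1(0,T)$ norm is therefore at least $cd^{-4}\sum b_n^2\ge cr^2d^{-5}$. Cauchy's estimate with $m=0$, followed by (1), gives $|\check G_v-\check G_v^{(2)}|\le Cr^3$. Since $G_0=0$, implication (9) gives

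$$2\varepsilon\ge cr^2d^{-5}-Cr^3\ge c'd^{-2m-15}.\qquad∎$$

The exponent in part 2 is not optimized. It shows that a nonlinear encoder is essential for Theorem 1.

## VI. Exponential Stability under the Compressed Controller

Let $(u^*,p^*,U^*)$ denote the backstepping closed loop (2), (4) with plant initial state $u_0$.

**Theorem 2 (Stability at the optimal dimension).** Fix $0<\omega<\pi^2$. As $\varepsilon\to0$, there are continuous encoders of dimension $(1+o(1))d(\varepsilon)$ and decoders (19) with $O(\ln^2(1/\varepsilon))$ states that satisfy (5) and have the following property. For every $\lambda\in\mathcal K$ and $u_0\in L^2(0,1)$, the closed loop (2), (19), with $z=\mathcal E(\lambda)$ and zero initial controller state, satisfies

$$\|u(\cdot,t)\|_{L^2}\le Me^{-\omega t}\|u_0\|_{L^2}\qquad(t\ge0),\tag{28}$$

$$\int_0^\infty e^{\omega t}\big(|U-U^*|+\|u-u^*\|_{L^2}\big)dt\le\varepsilon\|u_0\|_{L^2}.\tag{29}$$

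The constant $M$ does not depend on $\lambda$ or $\varepsilon$.

*Proof.* As in the stability analysis of [1], we use the heat kernel bound

$$\vartheta(t):=\Big(2\sum_n\nu_ne^{-2\nu_nt}\Big)^{1/2}\le C(1+t^{-3/4})e^{-\pi^2t}.$$

For the Dirichlet heat equation, $\vartheta$ bounds the boundary flux produced by an initial state of unit norm. It is also the $L^2$ norm of the response to a unit boundary impulse. In particular, (6) shows that $\|X\|_\omega$ and $\|Y\|_\omega$ are uniformly bounded.

In the nominal loop, the observer transformation takes $u^*-\hat u$ to a solution of this heat equation whose flux is $e$ [3]. Hence $\|e\|_\omega\le C\|u_0\|_{L^2}$, and (6) gives

$$\|p^*\|_\omega+\|U^*\|_\omega+\sup_te^{\omega t}\|u^*\|_{L^2}\le C\|u_0\|_{L^2}.\tag{30}$$

Each factor in the products for $E$ and $1/V$ has norm $1+O(n^{-2})$. Also $1/D_0=\prod_n\nu_n/(s+\nu_n)$. Thus

$$\|E\|_\omega+\|1/V\|_\omega+\|1/D_0\|_\omega\le C.\tag{31}$$

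Now use the controller of Proposition 2. The closed loop is a linear Volterra system for $(p,U)$ and has a unique Laplace transformable solution. By (18) and (19),

$$V(XU-Yp)=\xi,\qquad\xi:=(P_z-P)p+(Q_z-Q)U.$$

The nominal signals satisfy $XU^*=Yp^*$. The two plants have the same initial state, so $u-u^*=\phi\,(p-p^*)$ and $U-U^*=D(p-p^*)$. Using (11), we find

$$p-p^*=\frac{\xi}{VD_0},\qquad U-U^*=\frac{E\xi}V,\qquad u-u^*=\frac\phi{D_0}\,\frac\xi V.\tag{32}$$

On every finite time interval, (20) and (30)–(32) give

$$\|\xi\|_\omega\le C\delta\big(\|u_0\|_{L^2}+\|\xi\|_\omega\big).$$

For small $\delta$, absorb the last term and let the interval grow. This gives

$$\|\xi\|_\omega\le C\delta\|u_0\|_{L^2},\qquad\|p\|_\omega+\|U\|_\omega\le C\|u_0\|_{L^2}.$$

The pointwise kernel bounds of Proposition 2 then give $|\xi(t)|\le Ce^{-\omega t}\|u_0\|_{L^2}$.

Finally, $\phi/D_0$ is the inverse backstepping transform of $\sinh(\rho x)/\sinh\rho$. Its impulse response therefore has $L^2$ norm at most $C\vartheta(t)$, and $e^{\omega t}\vartheta(t)$ is integrable. In (32), the pointwise bound on $\xi$ gives (28). The integral bound gives (29) when $\delta=c\varepsilon$.

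Decreasing $c$ if necessary gives (5), as in the proof of Theorem 1. That theorem and Proposition 2 give the dimension. ∎

## VII. Conclusion

For coefficients in a ball of $C^m[0,1]$ and an observer started from zero, the least dimension of a continuous embedding of the backstepping output feedback operator is asymptotic to $2\ln^2(1/\varepsilon)/(\pi^2(m+4))$. Each gain alone needs a power of $1/\varepsilon$. This gives a quantitative reason to learn the operator directly, as proposed in [1]. The compression is compatible with exponential stability on the infinite horizon.

The results are asymptotic in $\varepsilon$ for fixed $B$ and $T$, and the lower order terms may be large when $B$ is large. They concern the embedding and the recurrent decoder. The size of the encoding network and the cost of training it are not bounded here, and no numerical study is reported.
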